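\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eps}{\varepsilon}

\title{The $L_p$-distance between a cumulative estimator and its least concave majorant:
optimal Berry--Esseen rate and exact tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Lambda_n$ estimate the primitive of a decreasing function and let $\widehat\Lambda_n$ be its least concave majorant.
\citet{LM18} proved asymptotic normality of the $L_p$-distance between the two for a restricted range of $p$, under a Gaussian approximation that in regression is derived from more than six moments.
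We prove a Berry--Esseen bound, for every $p\ge1$, in a setting that contains theirs.
For density estimation, and for regression with four moments, the bound is of order $n^{-1/6}$, and in regression this order cannot be improved.
For regression with i.i.d.\ errors $\eps_i$ of finite variance, we show that the central limit theorem holds, with some centering, if and only if $\p(|\eps_1|>x)=o(x^{-q_p})$, where $q_p=3-3/(2p+2)$.
Three moments suffice for all $p$, with the usual centering.
Power tails below the threshold lead to stable limits.
\end{abstract}

\section{Introduction}

A decreasing curve $\lambda$ can be estimated without a smoothing parameter by differentiating the least concave majorant (LCM) $\widehat\Lambda_n$ of an unconstrained estimator $\Lambda_n$ of its primitive.
The construction goes back to \citet{Gr56}, for whom $\Lambda_n$ was the empirical distribution function.
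\citet{Du07} placed its versions for densities, regression functions and hazard rates in one framework.
The gap $\widehat\Lambda_n-\Lambda_n$ measures the effect of imposing the constraint.
Its norms are natural statistics for testing monotonicity, and they enter the analysis of smoothed isotonic estimators in \citet{LM19}.

The supremum of the gap was bounded by \citet{KW76} and, in a general setting, by \citet{DL14}.
Its local limit was found by \citet{Wa94} and \citet{KL06}.
Central limit theorems for its $L_p$-norm are due to \citet{DT03} for regression and to \citet{KL08} for densities.
The result closest to ours is Theorem~4 of \citet{LM18}, which covers both models.
It assumes a uniform Gaussian approximation of $\Lambda_n$ with error of order $n^{-1+1/q}$, where $q>6$, and it applies to $1\le p<\min(q,2q-7)$.
In regression such an approximation is derived from $q$ moments of the errors, so the number of moments required exceeds six and grows with $p$.
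We know of no rate of convergence and of no necessary condition for these theorems.
The Berry--Esseen bounds of \citet{HK22} concern a different quantity, the isotonic estimator at a single point.

In this paper we strengthen the theorem of \citet{LM18} in two ways.
First, under weaker hypotheses and for all $p\ge1$, we show that the limit variance is positive and we bound the Kolmogorov distance to the normal law.
In the density and regression models this gives the rate $n^{-1/6}$, with no logarithmic factor.
Second, in regression we determine exactly which error distributions give asymptotic normality.
The critical tail exponent increases from $9/4$ at $p=1$ to $3$ as $p\to\infty$, and below it the limit is stable.
For both purposes we work directly with random walks, and we compare their means and their fluctuations with those of Brownian motion by separate arguments.

\section{Main results}

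Let $\Lambda_n$ be a cadlag estimator of $\Lambda(t)=\int_0^t\lambda(u)\,\dd u$ on $[0,1]$.
For a function $X$ on an interval $I$, let $D_IX$ be the LCM of $X$ on $I$ minus $X$. Put
\[
A_n=n^{2/3}D_{[0,1]}\Lambda_n,\qquad \zeta=D_\R Z,\qquad Z(s)=W(s)-s^2,
\]
where $W$ is a standard two-sided Brownian motion.

By a \emph{standard walk} with mesh $h>0$ we mean a cadlag process $V$ on $\R$, with $V(0)=0$, which moves only by i.i.d.\ jumps $\xi_i$ at the times $ih$, $i\in\mathbb Z$, where
\[
\E\xi_1=0,\qquad \E\xi_1^2=h,\qquad |\xi_1|\le1 .
\]
We write $\ell=\E|\xi_1|^3/h$. We also count $W$ as a standard walk, with $h=\ell=0$ and $\xi_1=0$.
Our assumptions are as follows.
\begin{enumerate}
\item[(B1)] The functions $\lambda$ and $L$ have Lipschitz derivatives on $[0,1]$, with $\sup\lambda'<0$, $\inf L'>0$ and $L(0)=0$.
\item[(B2)] There are a constant $C_0$ and numbers $\delta_n\in[0,1]$ with the following property.
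For each $n$, a version of $\Lambda_n$ can be defined together with a standard walk $V=V_n$ satisfying $\E\xi_1^4\le C_0hn^{-2/3}$, random variables $\theta_n,\eta_n$ and a random affine function $l_n$ so that, with probability at least $1-\delta_n$, we have $|\theta_n-1|+|\eta_n|\le n^{-2/5}$ and
\[
\sup_{t\in[0,1]}\left|\Lambda_n(t)-\Lambda(t)-n^{-2/3}V\big(n^{1/3}\theta_nL(t)\big)-\eta_nL(t)-l_n(t)\right|\le\delta_nn^{-5/6}.
\]
\item[(B3)] $\dd\mu(t)=w(t)\,\dd t$, where $w\ge0$ is Lipschitz on $[0,1]$ and not identically zero.
\end{enumerate}
No independence between $V$, $\theta_n$ and $\eta_n$ is required.
For fixed $p\ge1$, the asymptotic mean and variance in \citet{LM18} are
\begin{align*}
m&=\E[\zeta(0)^p]\int_0^1\left(\frac{2L'(t)^2}{|\lambda'(t)|}\right)^{p/3}\dd\mu(t),\\
\sigma^2&=\int_0^1\frac{2^{(2p+5)/3}L'(t)^{(4p+1)/3}}{|\lambda'(t)|^{(2p+2)/3}}w(t)^2\,\dd t\int_0^\infty\cov(\zeta(0)^p,\zeta(s)^p)\,\dd s .
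\end{align*}
With $\Phi$ the standard normal distribution function, define
\[
d_n=\sup_{x\in\R}\left|\p\left(n^{1/6}\Big(\int_0^1A_n^p\,\dd\mu-m\Big)\le\sigma x\right)-\Phi(x)\right| .
\]

\begin{theo}\label{thm:BE}
Assume (B1)--(B3) and let $p\ge1$. Then $0<\sigma^2<\infty$ and
\[
d_n\le C\big(n^{-1/6}+\delta_n\big),
\]
where $C$ does not depend on $n$.
\end{theo}

In the \emph{density model}, $\Lambda_n$ is the empirical distribution function of a sample from a density $\lambda$ on $[0,1]$ with $\inf\lambda>0$, and $L=\Lambda$.
In the \emph{regression model},
\[
\Lambda_n(t)=\frac1n\sum_{1\le i\le nt}\big(\lambda(i/n)+\eps_i\big),\qquad L(t)=\sigma_\eps^2t,
\]
where the $\eps_i$ are i.i.d.\ with mean zero and variance $\sigma_\eps^2\in(0,\infty)$.

\begin{cor}\label{cor:models}
Assume (B1) and (B3) and let $p\ge1$.
\begin{enumerate}
\item[(i)] Suppose that, for some $q>6$ and Brownian motions or bridges $B_n$,
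\begin{equation}\label{eq:A2}
\p\Big(n^{1-1/q}\sup_t\big|\Lambda_n(t)-\Lambda(t)-n^{-1/2}B_n(L(t))\big|>x\Big)\le C_qx^{-q},\qquad 0<x\le n .
\end{equation}
Here $L(0)$ need not vanish. Then $d_n=O(n^{-(q-6)/(6q+6)})$.
\item[(ii)] In the density model, $d_n=O(n^{-1/6})$.
\item[(iii)] In the regression model with $\E\eps_1^4<\infty$, $d_n=O(n^{-1/6})$.
\end{enumerate}
\end{cor}

Condition \eqref{eq:A2} is the approximation assumed by \citet{LM18}.
Part (i) therefore contains their Theorem~4, removes the restriction on $p$ and adds a rate.
The rate in (iii) is optimal, whatever the error distribution.

\begin{prop}\label{prop:lower}
Consider the regression model with $w=1$ and $p\ge1$.
For at least one of the three functions $\lambda(t)=-2t$, $-t$, $-1-t$, we have $\limsup_n n^{1/6}d_n>0$.
\end{prop}

The requirement $q>6$ cannot be relaxed if \eqref{eq:A2} is all that is known about $\Lambda_n$.
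Indeed, take Gaussian regression and lower $\Lambda_n$ by $n^{-5/6}$ on the middle third of every step.
Then \eqref{eq:A2} holds with $q=6$ and the LCM does not change, so for $p=1$ and $w=1$ the limit law is shifted by $1/3$.
The regression model itself needs far less. Let
\[
q_p=\frac{3(2p+1)}{2p+2}=3-\frac{3}{2p+2}.
\]

\begin{theo}\label{thm:iff}
Consider the regression model under (B1) and (B3), and let $p\ge1$.
\begin{enumerate}
\item[(i)] There exist constants $m_n$ such that
\begin{equation}\label{eq:clt}
n^{1/6}\Big(\int_0^1A_n^p\,\dd\mu-m_n\Big)\xrightarrow{d}N(0,\sigma^2)
\end{equation}
if and only if
\begin{equation}\label{eq:tail}
x^{q_p}\,\p(|\eps_1|>x)\to0,\qquad x\to\infty .
\end{equation}
\item[(ii)] If $p>2$, then \eqref{eq:clt} holds with $m_n=m$ if and only if \eqref{eq:tail} holds.
If $1\le p\le2$, it holds with $m_n=m$ whenever $\E|\eps_1|^{5/2}<\infty$.
\end{enumerate}
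\end{theo}

In particular, $\E|\eps_1|^3<\infty$ gives \eqref{eq:clt} with $m_n=m$ for every $p\ge1$.
We do not claim that the moment of order $5/2$ in (ii), or the fourth moment in Corollary~\ref{cor:models}(iii), is necessary.
To describe what happens below the threshold, put
\[
\gamma(t)=\frac{w(t)}{2p+1}\left(\frac{2}{|\lambda'(t)|}\right)^{1/2}.
\]

\begin{theo}\label{thm:stable}
In the setting of Theorem~\ref{thm:iff}, suppose that $\p(|\eps_1|>x)\sim K_0x^{-q}$, with $K_0>0$ and $2<q<q_p$. Let $\alpha=2q/(2p+1)$.
Then there are constants $m_n$ such that
\[
n^{(2p+3)/6-1/\alpha}\Big(\int_0^1A_n^p\,\dd\mu-m_n\Big)
\]
converges in distribution to an $\alpha$-stable law.
Its L\'evy measure is carried by $(0,\infty)$ and gives mass $K_0x^{-\alpha}\int_0^1\gamma(t)^\alpha\,\dd t$ to $(x,\infty)$.
\end{theo}

We now describe the steps of the proofs. Write
\[
N=n^{1/3},\qquad T_n=N\int_0^1A_n^p\,\dd\mu .
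\]
Throughout, $n$ is large, $r$ runs through $1,2,4,\ldots$, $\sd$ is the standard deviation and $\|\cdot\|_k$ is the $L_k(\p)$-norm.
The constants $c,C$ may change from line to line. They do not depend on $n$ or on the particular standard walk, and they depend on $\lambda,L,w$ only through bounds and Lipschitz constants, apart from a dependence on $\sigma$ when we standardize.
A bound containing $C_M$ holds for every $M>0$.

We use the representation by chords,
\begin{equation}\label{eq:chord}
[D_IX](s)=\sup_{a,b}\left\{\frac{bX(s-a)+aX(s+b)}{a+b}-X(s)\right\},
\end{equation}
where $a,b\ge0$, $a+b>0$ and $s-a,s+b\in I$.
It shows that $[D_IX](s)$ is increasing in $I$, convex in $X$, $2$-Lipschitz in $X$ for the supremum norm, and unchanged when an affine function is added to $X$.
A drift $-\kappa u^2$ contributes $-\kappa ab$ to a chord. In particular, $\zeta$ is stationary.

Localization of the LCM is central in \citet{KL06,KL08} and \citet{LM18}.
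We need a deterministic version that keeps track of all scales.

\begin{lemma}\label{lem:local}
Let $X=f+S$ on a closed interval $I$, where $S$ is cadlag and $f(u)+\kappa_0u^2$ is concave for some $\kappa_0>0$. For $s\in I$ put
\[
G_r(s)=[D_{I\cap[s-r,s+r]}X](s),\qquad \Omega_r(s)=\sup_{u\in I,\,|u-s|\le r}|S(u)-S(s)|,
\]
and let $\Gamma_1=G_1^p$ and $\Gamma_r=G_r^p-G_{r/2}^p$ for $r\ge2$.
Let $c_0=\kappa_0/32$. Then $G_r\le\Omega_r$, and $G_r=G_{r/2}$ whenever $\Omega_r\le c_0r^2$. Hence
\[
(D_IX)^p=\sum_r\Gamma_r,\qquad 0\le\Gamma_r\le g_r(\Omega_r),
\]
where $g_1(x)=x^p$ and $g_r(x)=x^p\1\{x>c_0r^2\}$ for $r\ge2$.
\end{lemma}

The next step is to freeze the coefficients. Let $H=NL(1)$ and define Lipschitz functions $\kappa(\cdot)$ and $\omega(\cdot)$, constant beyond $L(1)$, by
\[
\kappa(L(t))=\frac{|\lambda'(t)|}{2L'(t)^2},\qquad \omega(L(t))=\frac{w(t)}{L'(t)} .
\]
For a standard walk $V$, let $G^I_\kappa$ be the result of applying $D_I$ to $u\mapsto V(u)-\kappa u^2$, and put
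\[
T^*(x)=\int_0^xG^{[0,x]}_{\kappa(v/N)}(v)^p\,\omega(v/N)\,\dd v,\qquad T_n^*=T^*(H).
\]
With $\Omega_r$ computed from $S=V$ on $\R$, let
\[
\Theta(v)=1\vee\sup_r\frac{\Omega_r(v)}r,\qquad \overline\Theta=\frac1N\int_0^{2H}\Theta(v)^{2p+1}\,\dd v .
\]
In the remaining lemmas (B1) and (B3) are in force.

\begin{lemma}\label{lem:freeze}
(i) Let $V$ be a standard walk and $|\theta-1|+|\eta|\le n^{-2/5}$.
Let $T^\circ$ be the statistic $T_n$ computed from $\Lambda+\eta L+N^{-2}V(N\theta L)$ in place of $\Lambda_n$.
Then $|T^\circ-T^*(\theta H)|\le C\overline\Theta$, and $\E\overline\Theta\le C$.

(ii) Under (B2), $\p\big(|T_n-T_n^*|>C(1+\delta_n\sqrt N)\big)\le\delta_n+C/N$.
\end{lemma}

The mean is the delicate part.
For the walks in (B2), a coupling with Brownian motion over unit time has an error of order $N^{-1/2}$, whereas we need the expectation to order $N^{-1}$.
We obtain this by expressing the law of the gap through two independent boundary crossing probabilities; compare \citet{CD01}.
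That crossing probabilities converge at the Berry--Esseen rate goes back to \citet{Na70}, and the use of the backward equation and the overshoot is in the spirit of \citet{Ke13}.
We need a weighted estimate on an infinite horizon, which is proved in full below.

\begin{lemma}\label{lem:bias}
Uniformly over standard walks, $v\in\R$, and $\kappa$ in a compact subset of $(0,\infty)$,
\[
\left|\E\big[G^\R_\kappa(v)^p\big]-\kappa^{-p/3}\E[\zeta(0)^p]\right|\le C\ell .
\]
\end{lemma}

For the variance a coupling does suffice, provided that it is made independently on short blocks.

\begin{lemma}\label{lem:moments}
(i) For every standard walk, $|\E T_n^*-Nm|\le C(1+N\ell)$.

(ii) We have $0<\sigma^2<\infty$. For the walks in (B2), $|\sd(T_n^*)-\sigma\sqrt N|\le C$.
\end{lemma}

The last ingredient for Theorem~\ref{thm:BE} uses Stein's method in the form of \citet{Ch08} and \citet{LP17}, with the monotonicity argument of \citet{SZ19}.

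\begin{lemma}\label{lem:stein}
For the walks in (B2), $\sup_z\big|\p\big(T_n^*-\E T_n^*\le z\,\sd(T_n^*)\big)-\Phi(z)\big|\le CN^{-1/2}$.
\end{lemma}

For Theorems~\ref{thm:iff} and~\ref{thm:stable} we may divide the data by $\sigma_\eps$, and so assume that $\sigma_\eps=1$.
We have $T_n=T(X)$, where $X(s)=N^2\Lambda_n(s/N)$ and
\[
T(X)=\int_0^N[D_{[0,N]}X](s)^p\,w(s/N)\,\dd s .
\]
Let $T^{[y]}$ be this statistic after the errors with $|\eps_i|>Ny$ have been replaced by zero.
Up to an affine function, the corresponding process is $f+S^{[y]}$, where $f(s)=N^2\Lambda(s/N)$ and
\begin{equation}\label{eq:Sy}
S^{[y]}(s)=\frac1N\sum_{1\le i\le N^2s}(\eps_i'-\E\eps_i')+O(1/N),\qquad \eps_i'=\eps_i\1\{|\eps_i|\le Ny\}.
\end{equation}
The remainder is deterministic and uniform in $s$ and $y$.
The next lemma controls the errors that are kept.

\begin{lemma}\label{lem:trunc}
Let $y\ge1/2$ and $2<q\le q_p$, and suppose that $\p(|\eps_1|>x)\le\varrho x^{-q}$ for $x\ge\sqrt N$.
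Put $R=\varrho N^{2-q}y^{2p+1-q}$. Then, for the noise $S^{[y]}$ and uniformly in $s$,
\begin{equation}\label{eq:trunc}
\E\big[\Omega_r(s)^{2p+1/2};\,\Omega_r(s)>c_0r^2\big]\le CR\frac r{\sqrt y}\1\{r^2\le Cy\}+Cr^{-4}.
\end{equation}
For $r\ge2$ the same bound holds for $r\|\Gamma_r(s)\|_2^2$. Moreover, $\mathrm{Var}(T^{[y]})\le CN(1+R)$.
\end{lemma}

Each of the removed errors has an explicit effect.

\begin{lemma}\label{lem:jump}
Fix $K>0$ and a compact set $I_0\subset(0,1)$. Let $t\in I_0$ and $X=f+S$ on $[0,N]$, where $f(s)=N^2\Lambda(s/N)$, $S$ is cadlag and
\begin{equation}\label{eq:growth}
|S(s)-S(Nt)|\le K(1+|s-Nt|),\qquad s\in[0,N].
\end{equation}
As $|z|\to\infty$ with $|z|\le N$, uniformly in $t$ and $S$,
\[
T\big(X+z\1_{[Nt,N]}\big)-T(X)=|z|^{p+1/2}\big(\gamma(t)+o(1)\big).
\]
\end{lemma}

This explains the threshold. An error $\eps_i$ produces a jump $z=\eps_i/N$, and $|z|^{p+1/2}$ reaches the size $\sqrt N$ of the Gaussian fluctuations when $|\eps_i|=n^{1/q_p}$.

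\section{Proofs}

We use three classical inequalities for the partial sums $\Sigma_j$ of finitely many independent centered variables $\xi_i$ with total variance $B$.
The maximal forms of the inequalities of Rosenthal and of \citet{FN71} state that, for $k\ge2$ and $x>0$,
\begin{align}
\E\max_j|\Sigma_j|^k&\le C_k\Big(B^{k/2}+\sum_i\E|\xi_i|^k\Big),\label{eq:ros}\\
\p\Big(\max_j|\Sigma_j|>x\Big)&\le C_k\Big(\sum_i\p(|\xi_i|>x/C_k)+(B/x^2)^k\Big).\label{eq:FN}
\end{align}
By \citet{Sa85}, there is a coupling with the partial sums $\Sigma_j'$ of independent centered normal variables with the same variances, such that
\begin{equation}\label{eq:sak}
\E\max_j|\Sigma_j-\Sigma_j'|^4\le C\sum_i\E\xi_i^4 .
\end{equation}
We also use the following elementary bound, and its analogue for sums. If $F(v)$ and $F(v')$ are independent whenever $|v-v'|>Cr$, then
\begin{equation}\label{eq:var}
\sd\Big(\int_0^{CN}F(v)\,\dd v\Big)\le C\sqrt{Nr}\,\sup_v\|F(v)\|_2 .
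\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The bound $G_r\le\Omega_r$ and the convergence $G_r\uparrow D_IX$ follow from \eqref{eq:chord} and the concavity of $f$.
All gaps vanish at an endpoint of $I$, so we may assume that $s=0$ is an interior point and that $S(0)=0$. Suppose that $\Omega_r\le c_0r^2$.

Let $l$ be an affine majorant of $X$ on $I\cap[-r/2,r/2]$ with $l(0)=X(0)+G_{r/2}$, and put $\psi=l-f$.
Then $\psi(u)-\kappa_0u^2$ is convex and $\psi(0)\le\Omega_r$. For $u\in I\cap[r/2,r]$ and $\vartheta=r/(4u)$,
\[
-\Omega_r\le S(r/4)\le\psi(r/4)\le(1-\vartheta)\Omega_r+\vartheta\psi(u)-\kappa_0r^2/16 .
\]
Since $\kappa_0r^2/16\ge2\Omega_r$, we get $\psi(u)\ge\Omega_r\ge S(u)$.
The same holds on the left. Thus $l$ majorizes $X$ on $I\cap[-r,r]$, and $G_r=G_{r/2}$.
\end{proof}

We record some consequences for a standard walk.
By \eqref{eq:ros}, $\|\Omega_r(v)\|_k\le C_k\sqrt r$ for every $k$. Hence, uniformly in $v$,
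\begin{equation}\label{eq:decay}
\|\Theta(v)\|_k\le C_k,\qquad \p(\Omega_r(v)>cr)\le C_Mr^{-M},\qquad \|\Gamma_r(v)\|_k\le C_{k,M}r^{-M}.
\end{equation}
Also, $|V(v+u)-V(v)|\le2\Theta(v)(1\vee|u|)$, and $\Theta(v')\le4\Theta(v)$ if $|v-v'|\le1$.
By Lemma~\ref{lem:local}, only chords with $a,b\le C\Theta(v)$ are needed in \eqref{eq:chord} to compute $G^I_\kappa(v)$, and $G^I_\kappa(v)\le C\Theta(v)^2$.

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
(i) Let $A^\circ$ be the analogue of $A_n$. Fix $t$, and put $v=N\theta L(t)$ and $\Theta=\Theta(v)$.
Then $A^\circ(t)$ is the gap at $Nt$ of
\[
s\mapsto N^2(\Lambda+\eta L)(s/N)+V(N\theta L(s/N)),\qquad s\in[0,N].
\]
Lemma~\ref{lem:local} applies to this function as well. So only chords with $a,b\le C\Theta$ are needed, and $A^\circ(t)\le C\Theta^2$.

The bi-Lipschitz map $s\mapsto N\theta L(s/N)$ takes the chords $(a,b)$ at $Nt$ bijectively to the chords $(a',b')$ at $v$ in $[0,\theta H]$.
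For $a,b\le C\Theta$, both $a'/a$ and $b'/b$ equal $L'(t)+O(\Theta/N)$.
The weights in \eqref{eq:chord} therefore differ by $O(\Theta/N)$, and they multiply the same increments of $V$, which are $O(\Theta^2)$.
The drift contributes
\[
ab\big(\lambda'(t)/2+O(\Theta/N)\big)=-\kappa(v/N)a'b'+O(\Theta^3/N).
\]
Hence $|A^\circ(t)-G^{[0,\theta H]}_{\kappa(v/N)}(v)|\le C\Theta^3/N$.
Take $p$th powers and change variables, using $w(t)/(\theta L'(t))=\omega(v/N)+O(1/N)$.
This gives the first claim, and \eqref{eq:decay} gives the second.

(ii) Take $\theta=\theta_n$ and $\eta=\eta_n$. On the event in (B2) we have $|A_n-A^\circ|\le2\delta_nN^{-1/2}$, so $|T_n-T^\circ|\le C\delta_n\sqrt N\,\overline\Theta$.
Next,
\[
\Theta^{2p+1}\le1+\sum_r\Omega_r^{2p+1}\1\{\Omega_r>r\}.
\]
By \eqref{eq:var} and \eqref{eq:decay}, the average of the right side over $[0,2H]$ has bounded mean and variance $O(1/N)$. Thus $\p(\overline\Theta>C)\le C/N$.

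It remains to compare $T^*(\theta H)$ with $T^*(H)$.
Let $H_1\le H_2$ be the numbers $H$ and $\theta H$ in increasing order. Then $H_2-H_1\le\rho=L(1)N^{-1/5}$.
Let $\varpi$ be the oscillation of $V$ on $[H-\rho,H+\rho]$ and let $\Theta^*=\sup_{[0,2H]}\Theta$.
The gaps at $v$ for $[0,H_1]$ and $[0,H_2]$ agree if $v<H_1-C\Theta^*$.
If $v\le H_1-\sqrt\rho$, moving the right end of a chord from $(H_1,H_2]$ to $H_1$ changes its weights by at most $\sqrt\rho$, so the two gaps differ by at most $\varpi+C(\Theta^*)^2\sqrt\rho$.
The remaining $v$ form an interval of length at most $2\sqrt\rho$. Therefore
\[
|T^*(\theta H)-T^*(H)|\le C(\Theta^*)^{2p+1}(\varpi+\sqrt\rho).
\]
By \eqref{eq:decay} and a union bound over integer $v$, $\p((\Theta^*)^{2p+1}>N^{1/20})\le C/N$.
The fourth moment condition gives $h\le C_0N^{-2}$ and, with \eqref{eq:ros}, $\E\varpi^{20}\le CN^{-2}$.
So $\p(\varpi>N^{-1/20})\le C/N$, which completes the proof.
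\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
For $V=W$, Brownian scaling shows that $G^\R_\kappa$ has the law of the process $\kappa^{-1/3}\zeta(\kappa^{2/3}\cdot)$.
So let $h>0$, and note that $h\le\sqrt h\le\ell\le1$. Write $X(u)=V(u)-\kappa u^2$ and $\Theta=\Theta(0)$.

\emph{Step 1: reduction to boundary crossing.}
We may take $v\in[0,h)$. Compare
\[
G^\R_\kappa(v)=\inf_{b\in\R}\sup_{u\in\R}\{X(u)-X(v)-b(u-v)\}\quad\text{with}\quad G^\circ=\inf_{b\in\R}\sup_{u\in h\mathbb Z}\{X(u)-bu\}.
\]
Both suprema are at most $C\Theta^2$ for $b=0$, and at least $|b|-C\Theta$ for every $b$.
So only $|b|\le C\Theta^2$, and then only $|u|\le C\Theta^2$, matter.
Rounding $u$ down to $h\mathbb Z$ gives $|G^\R_\kappa(v)-G^\circ|\le Ch\Theta^2$. It therefore suffices to show that
\begin{equation}\label{eq:nonunif}
\big|\p(G^\circ\le x)-\p(\kappa^{-1/3}\zeta(0)\le x)\big|\le C_M\ell(1+x)^{-M},\qquad x>0 .
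\end{equation}

Fix $x>0$ and let $Q_\pm=\sup_{j\ge1}(X(\pm jh)-x)/(jh)$.
These two variables are independent, and the chord representation on the grid shows that $G^\circ\le x$ if and only if $Q_++Q_-\le0$.
Let $Q_\pm^W$ be their analogues for Brownian motion in continuous time, and let $e_\pm(b)=\p(Q_\pm\le b)-\p(Q^W_\pm\le b)$.
The difference in \eqref{eq:nonunif} equals $\E e_+(-Q_-)+\E e_-(-Q^W_+)$. We shall prove that
\begin{equation}\label{eq:e}
|e_\pm(b)|\le
\begin{cases}
C_M\ell(1+b)^{18}(1+x)^{-M},&b\ge0,\\
C\ell(1+x)^{19},&b<0.
\end{cases}
\end{equation}
Now $-Q_-\le x+C\Theta$, and $Q_->0$ implies $x\le C\Theta^2$. The same is true for $Q_+^W$, with the Brownian $\Theta$.
Hence \eqref{eq:e} and \eqref{eq:decay} give \eqref{eq:nonunif}.
Changing the signs of the jumps turns $e_-$ into $e_+$, so we only treat $e_+$.

\emph{Step 2: the Brownian survival probability.}
For $y\ge0$ let
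\[
U(b,y)=\p\big(y+bu+\kappa u^2-W(u)\ge0\text{ for all }u\ge0\big).
\]
By the Markov property, $U$ is a bounded solution of $2\kappa U_b+bU_y+\frac12U_{yy}=0$ on $y>0$, and it vanishes continuously on $y=0$.
We have $U(b,y)\le\p(W(1)\le y+b+\kappa)\le Ce^{b+y}$.
Since $\sup_{u\ge0}(W(u)-u/2)$ is standard exponential, we also have $1-U(b,y)\le Ce^{-y}$ for $b\ge-1$.

We use the local regularity estimates for uniformly parabolic equations with smooth coefficients \citep[Chapter~IV, \S10]{LSU68}.
They bound any derivative of a solution on a cylinder by a constant times the supremum of its absolute value on a larger cylinder.
They hold in the interior, and also up to a flat lateral boundary on which the solution vanishes.
Near a point $(b,y)$, measure the second variable in units of $(1+|b|)^{-1}$ and the first in units of $(1+|b|)^{-2}$.
The coefficients of the equation and their derivatives are then uniformly bounded.
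Applying the estimates to $U$, and to $1-U$ when $b\ge0$ and $y\ge1$, we obtain
\begin{equation}\label{eq:schauder}
|\partial_b^i\partial_y^kU(b,y)|\le C(1+|b|)^{12}\psi(b,y),\qquad
\psi(b,y)=\begin{cases}e^{-y},&b\ge0,\\ 1\wedge e^{b+y},&b<0,\end{cases}
\end{equation}
for $1\le i+k\le6$ and $y\ge0$.
Extend $U$ to $y<0$ by its Taylor polynomial of degree three in $y$ at $(b,0)$. The extension is of class $C^3$.

\emph{Step 3: telescoping.}
Fix $b$ and put
\[
Y_j=x+bjh+\kappa(jh)^2-V(jh),\qquad b_j=b+2\kappa jh,\qquad \tau=\min\{j\ge0:Y_j<0\}.
\]
Then $Y_{j+1}-Y_j=\beta_j-\xi_{j+1}$, where $\beta_j=b_jh+\kappa h^2$. Write $U_j=U(b_j,Y_j)$ and $\psi_j=\psi(b_j,Y_j)$.
We have $\p(Q_+\le b)=\p(\tau=\infty)$, and $U_j\to1$ almost surely. Therefore
\begin{equation}\label{eq:telescope}
|e_+(b)|\le\sum_{j\ge0}\big|\E[U_{j+1}-U_j;\tau>j]\big|+\E[|U_\tau|;\tau<\infty].
\end{equation}

Let $j<\tau$. At any point $(b',y')$ of the segment from $(b_j,Y_j)$ to $(b_{j+1},Y_{j+1})$ we have $\psi(b',y'\vee0)\le C\psi_j$.
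Indeed, $y'\ge Y_j-1$ if $b_j\ge0$; $\psi_j\ge c$ if $-2\kappa\le b_j<0$; and $b'<0$, $y'\le Y_j+1$ if $b_j<-2\kappa$.
Also, $y'\ge-C(1+|b_j|)$.
So the derivatives of $U$ of orders one to three are at most $C(1+|b_j|)^{15}\psi_j$ on the segment.
Expand $U_{j+1}-U_j$ to second order and condition on $\xi_1,\ldots,\xi_j$.
The terms of order $h$ cancel by the differential equation, and what remains is at most
\[
C(1+|b_j|)^{18}\psi_j\,(h^2+\E|\xi_1|^3)\le C\ell h(1+|b_j|)^{18}\psi_j .
\]
For $k=0,1,\ldots$ define
\[
\mathcal J_k=\{j:k\le jh<k+1\},\qquad \pi_k=\E\max_{j\in\mathcal J_k,\,j<\tau}\psi_j,
\]
where an empty maximum is zero. The sum in \eqref{eq:telescope} is then at most
\begin{equation}\label{eq:pisum}
C\ell\sum_{k\ge0}(1+|b|+k)^{18}\pi_k .
\end{equation}

\emph{Step 4: the overshoot.}
We show that \eqref{eq:pisum} also bounds the last term in \eqref{eq:telescope}.
Fix $k$, and choose $B=C(1+|b|+k)\ge1$ so that $|\beta_j|\le Bh$ for $jh\le k+4$.
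Let $j_0$ be the first $j\in\mathcal J_k$ with $j<\tau$ and $Y_j+\beta_j<1$.
This stopping time exists on the event $\{\tau-1\in\mathcal J_k\}$, and $\psi(b+2\kappa k,0)\le C\psi_{j_0}$.
On that event, \eqref{eq:schauder} and $U(\cdot,0)=0$ give $|U_\tau|\le CB^{14}\psi_{j_0}|Y_\tau|$.
Writing $\E'$ for the conditional expectation given the past at time $j_0$, it is enough to prove that
\begin{equation}\label{eq:overshoot}
\E'[|Y_\tau|;\tau-1\in\mathcal J_k]\le CB^2\ell .
\end{equation}

We first claim that, for a large absolute constant $C_1$ and all $y\ge C_1\ell$,
\begin{equation}\label{eq:occupation}
\E'\#\{j\in\mathcal J_k:j_0\le j<\tau,\ Y_j\le y\}\le CB^2y^2/h .
\end{equation}
This is trivial if $By>1$. Otherwise let $\nu=\lceil y^2/h\rceil$, so that $y^2\le\nu h\le2y^2$.
The drift accumulated in $\nu$ steps is at most $2By^2\le2y$.
By the classical Berry--Esseen theorem, a sum of $\nu$ jumps exceeds $3y$ with probability at least $1-\Phi(3)-\ell/y\ge c$.
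So from any visit to $[0,y]$ the process is killed within $\nu$ steps with probability at least $c$.
The expected number of visits is then at most $\nu/c$, which proves \eqref{eq:occupation}.

Let $y_0=C_1\ell+Bh\le CB\ell$. If $\tau=j+1$ with $j\in\mathcal J_k$, both $Y_j$ and $|Y_\tau|$ are at most $|\xi_{j+1}|+Bh$. Hence
\[
|Y_\tau|\le2y_0+2|\xi_{j+1}|\1\{|\xi_{j+1}|>y_0,\ Y_j\le2|\xi_{j+1}|\}.
\]
Sum the last term over $j\in\mathcal J_k$ with $j_0\le j<\tau$. Since $\xi_{j+1}$ is independent of the past, \eqref{eq:occupation} bounds the conditional expectation of this sum by $CB^2\E|\xi_1|^3/h=CB^2\ell$.
This proves \eqref{eq:overshoot}.

\emph{Step 5: summation.}
Suppose that $b\ge-\kappa k/2$. For $j\in\mathcal J_k$ we then have $b_j\ge0$ and $Y_j\ge x+\kappa k^2/2-2\Theta(k+1)$, so that
\[
\pi_k\le e^{-x/2-\kappa k^2/4}+\p\big(4\Theta(k+1)>x+\kappa k^2/2\big)\le C_M(1+x+k)^{-M}.
\]
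This proves \eqref{eq:e} for $b\ge0$.
For $b<0$, it shows that the terms of \eqref{eq:pisum} with $k\ge2|b|/\kappa$ contribute at most $C\ell$.
The other terms contribute at most $C\ell(1+|b|)^{19}\max_k\pi_k$, which is sufficient if $|b|\le C_2(1+x)$.

Finally, let $b<-C_2(1+x)$, with $C_2$ large.
If $\Theta\le|b|/16$, then $Y_j<0$ for $1\le jh\le2$, while $b_j<0$ and $b_j+Y_j\le-|b|/2$ for $jh<1$.
Hence $\pi_k\le e^{-|b|/2}+\p(\Theta>|b|/16)\le C_M|b|^{-M}$ for all $k$. This completes the proof of \eqref{eq:e}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $k_p=\int_\R\cov(\zeta(0)^p,\zeta(s)^p)\,\dd s$. A change of variables gives
\[
m=\E[\zeta(0)^p]\int_0^{L(1)}\kappa(x)^{-p/3}\omega(x)\,\dd x,\qquad
\sigma^2=k_p\int_0^{L(1)}\kappa(x)^{-(2p+2)/3}\omega(x)^2\,\dd x .
\]
The gaps $G^{[0,H]}_\kappa(v)$ and $G^\R_\kappa(v)$ agree unless $C\Theta(v)\ge v\wedge(H-v)$.
By \eqref{eq:decay}, $T_n^*$ therefore differs by $O(1)$ in $L_2(\p)$ from $\int_0^HF(v)\,\dd v$, where $F(v)=G^\R_{\kappa(v/N)}(v)^p\omega(v/N)$.
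Part (i) now follows from Lemma~\ref{lem:bias}.

For (ii), first let $V=W$.
Truncating the series $\sum_r\Gamma_r$ to $r<|u|/2$ and using \eqref{eq:decay}, we find that $|\cov(F(v),F(v+u))|\le C_M(1+|u|)^{-M}$.
The same bound holds with constant coefficients, so $k_p$ is finite.
Since $|G^\R_\kappa-G^\R_{\kappa'}|\le C|\kappa-\kappa'|\Theta^2$, replacing the coefficients at $v+u$ by those at $v$ changes the covariance by at most
\[
C_M\min\{|u|/N,(1+|u|)^{-M}\}\le CN^{-1/2}(1+|u|)^{-2}\qquad(M=5).
\]
Integration and Brownian scaling give $\mathrm{Var}(\int_0^HF)=N\sigma^2+O(\sqrt N)$.
This proves (ii) for $V=W$, once we know that $k_p>0$.

To see that $k_p>0$, let $\chi_j=2W(j+\frac12)-W(j)-W(j+1)$. These are independent standard normal variables.
We can write $W=\chi_jt_j+W^{(j)}$, where $t_j$ is the tent function of height $1/2$ on $[j,j+1]$ and $W^{(j)}$ is independent of $\chi_j$.
Given $W^{(j)}$, we have $\zeta(s)^p=g(\chi_j)$ for a nonnegative convex function $g$ of polynomial growth.
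Integration by parts gives
\[
\E[g(\chi_j)(\chi_j^2-1)\mid W^{(j)}]=\int\Phi'\,\dd g'\ge0,
\]
with equality only if $g$ is affine, and hence constant.
For $s\in(j,j+1)$, the chord over $[j,j+1]$ shows that $g(x)\to\infty$ as $x\to-\infty$, so the inequality is strict.
Thus, for integers $0\le j<k$,
\[
\cov\Big(\int_0^k\zeta^p,\chi_j^2\Big)\ge c_*:=\cov\Big(\int_0^1\zeta^p,\chi_0^2\Big)>0 .
\]
Bessel's inequality yields $k_p=\lim_kk^{-1}\mathrm{Var}(\int_0^k\zeta^p)\ge c_*^2/2$.

Now let $V$ be a walk as in (B2), with $0<h\le C_0N^{-2}$.
Divide time into blocks of $\lceil1/h\rceil$ steps.
On each block independently, couple the increments of $V$ with those of $W$ by \eqref{eq:sak}, filling in with Brownian bridges.
The fourth moment of the maximal discrepancy on one block is at most $C(N^{-2}+h)\le CN^{-2}$.
Hence the oscillation $\Delta_r$ of $V-W$ on $[v-r,v+r]$ satisfies $\|\Delta_r\|_4\le CrN^{-1/2}$.
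Mark Brownian quantities by a superscript $W$ and put $\bar\Omega_r=\Omega_r\vee\Omega_r^W$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:Gammadiff}
|\Gamma_r-\Gamma_r^W|\le2p\Delta_r\bar\Omega_r^{\,p-1}\1\{r=1\text{ or }\bar\Omega_r>c_0r^2\}.
\end{equation}
So $\|\Gamma_r-\Gamma^W_r\|_2\le CN^{-1/2}r^{-2}$.
Applying \eqref{eq:var} for each $r$ gives $\sd(T_n^*-T_n^{*W})\le C$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Write $(T_n^*-\E T_n^*)/\sd(T_n^*)=F=F(\mathcal X)$, where $\mathcal X_j$, $1\le j\le\lceil H\rceil$, is the process of increments of $V$ on $(j-1,j]$.
Let $\mathcal X'$ be an independent copy, and let $F^A$ be the value of $F$ when the coordinates in $A$ are taken from $\mathcal X'$.
Let $A$ contain each index independently with probability $\vartheta$, and put
\[
\Delta_j=F-F^{\{j\}},\quad \Delta_j'=F^{A\setminus\{j\}}-F^{A\cup\{j\}},\quad
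\Xi_\vartheta=\frac12\sum_j\Delta_j\Delta_j',\quad \Xi'_\vartheta=\frac12\sum_j\Delta_j|\Delta_j'| .
\]
For Lipschitz $\phi$, the covariance identity of \citet{Ch08} reads
\[
\E[F\phi(F)]=\frac12\int_0^1\sum_j\E\big[\big(\phi(F)-\phi(F^{\{j\}})\big)\Delta_j'\big]\,\dd\vartheta .
\]
It follows by differentiating $\E[\phi(F)F^A]$ in $\vartheta$ and exchanging $\mathcal X_j$ with $\mathcal X_j'$.
In particular $\int_0^1\E\Xi_\vartheta\,\dd\vartheta=1$. The same exchange gives $\E\Xi'_\vartheta=0$.

Let $\phi$ be the bounded solution of $\phi'(x)-x\phi(x)=\1\{x\le z\}-\Phi(z)$.
Then $|\phi'|\le1$, and $x\phi(x)$ is increasing and at most one in absolute value \citep[Lemma~2.3]{CGS11}.
The increasing function $u(x)=x\phi(x)+\1\{x>z\}$ satisfies $|\phi'(x)-\phi'(y)|\le|u(x)-u(y)|$. So
\[
\big|\phi(F)-\phi(F^{\{j\}})-\phi'(F)\Delta_j\big|\le\Delta_j\big(u(F)-u(F^{\{j\}})\big).
\]
After multiplication by $|\Delta_j'|$, the right side has expectation $2\E[u(F)\Delta_j|\Delta_j'|]$, again by the exchange. As $|u|\le2$, we conclude that
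\[
|\p(F\le z)-\Phi(z)|\le\int_0^1\big(\sd(\Xi_\vartheta)+4\,\sd(\Xi_\vartheta')\big)\,\dd\vartheta .
\]

The series $\sum_r\Gamma_r$ splits each of $\Delta_j$ and $\Delta_j'$ into terms indexed by $r$.
The $r$th term depends only on the independent triples $(\mathcal X_i,\mathcal X_i',\1\{i\in A\})$ with $|i-j|\le2r+2$.
By \eqref{eq:decay} and Lemma~\ref{lem:moments}(ii), its $L_4(\p)$-norm is at most $CN^{-1/2}r^{-2}$.
Telescoping over the partial sums, we split $\Delta_j\Delta_j'$ and $\Delta_j|\Delta_j'|$ into terms with the same ranges of dependence and with $L_2(\p)$-norms at most $CN^{-1}r^{-2}$.
By \eqref{eq:var}, both standard deviations are at most $C\sum_r\sqrt{Nr}\,N^{-1}r^{-2}\le CN^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BE}]
By the Cauchy--Schwarz inequality, the walks in (B2) have $\ell\le C/N$.
Lemma~\ref{lem:moments} gives $\E T_n^*=Nm+O(1)$ and $\sd(T_n^*)=\sigma\sqrt N+O(1)$, with $\sigma>0$.
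By Lemma~\ref{lem:stein}, the distribution function of $(T_n^*-Nm)/(\sigma\sqrt N)$ is then uniformly within $CN^{-1/2}$ of $\Phi$.
By Lemma~\ref{lem:freeze}(ii), replacing $T_n^*$ by $T_n$ adds at most $C(N^{-1/2}+\delta_n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
(i) Write $B_n(x)=W_n(x)-\chi x$, where $W_n$ is a Brownian motion and $\chi$ is zero or standard normal.
Take $V(v)=\sqrt N\{W_n(L(0)+v/N)-W_n(L(0))\}$, $\theta_n=1$ and $\eta_n=-n^{-1/2}\chi$. Replace $L$ by $L-L(0)$ and absorb constants in $l_n$.
By \eqref{eq:A2}, the supremum in (B2) exceeds $\delta n^{-5/6}$ with probability at most $C_q\delta^{-q}n^{1-q/6}$, for $0<\delta\le1$.
So (B2) holds with $\delta_n=Cn^{-(q-6)/(6q+6)}$.

(ii) Let $\Pi$ be a unit Poisson process and let $n\theta_n$ be its $(n+1)$th arrival time.
We may take $n\Lambda_n(t)=n\wedge\Pi(n\theta_n\Lambda(t))$. With $\eta_n=\theta_n-1$,
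\[
\Lambda_n-\Lambda=n^{-1}\{\Pi(n\theta_n\Lambda)-n\theta_n\Lambda\}+\eta_n\Lambda+O(1/n),
\]
and $\p(2|\theta_n-1|>n^{-2/5})=O(n^{-1/5})$ by Chebyshev's inequality.
Let $\rho=n^{-2}$ and $h=\rho(1-\rho)/N^2$.
The counts of $\Pi$ in consecutive cells of length $N^2h$ can be coupled with i.i.d.\ Bernoulli$(\rho)$ variables $\chi_i$, with mismatch probability $O(\rho^2)$ per cell.
The walk with jumps $\xi_i=(\chi_i-\rho)/N$ is standard, and $\E\xi_1^4\le hN^{-2}$.
With probability $1-O(1/n)$, we have $NV(x/N^2)=\Pi(x)-x+O(1)$ on $[0,2n]$.
So (B2) holds with $\delta_n=Cn^{-1/6}$.

(iii) Let $\eps_i'=\eps_i\1\{|\eps_i|\le N/2\}$. Its variance is $s_n^2=\sigma_\eps^2+O(N^{-2})$.
With probability $1-O(1/N)$, we have $\eps_i'=\eps_i$ for all $i\le n$.
Take $\xi_i=(\eps_i'-\E\eps_i')/N$, $h=s_n^2/N^2$, $\theta_n=s_n^2/\sigma_\eps^2$, $\eta_n=0$ and $l_n(t)=t\E\eps_1'$.
Then $V(N\theta_nL(t))=\sum_{1\le i\le nt}\xi_i$, and (B2) holds with $\delta_n=Cn^{-1/6}$.
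\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $X(s)=N^{-1}\sum_{1\le i\le N^2s}(\eps_i-i/n)$ on $[0,2N]$.
Let $T^0,T^1,T^2$ be the integrals $\int_I(D_IX)^p$ for $I=[0,2N]$, $[0,N]$, $[N,2N]$. Then $Y=T^0-T^1-T^2\ge0$.

The variables $T^1$ and $T^2$ are independent. They are the statistics $T_n$ for $\lambda(t)=-t$ and $\lambda(t)=-1-t$, which have the same $m$ and $\sigma^2$.
Further, $T^0=2^{1+p/3}N\int_0^1A_{2n}^p$ for $\lambda(t)=-2t$, whose constants are $2^{-p/3}m$ and $2^{-(2p+2)/3}\sigma^2$.
Suppose that $d_n=o(n^{-1/6})$ for all three functions.
Then both $T^0$ and $T^1+T^2$ are within Kolmogorov distance $o(N^{-1/2})$ of the normal law with mean $2Nm$ and variance $2N\sigma^2$. Hence
\[
\sup_x\p(T^1+T^2\le x<T^0)=o(N^{-1/2}).
\]
Integration over $|x-2Nm|\le K\sqrt N+1$ gives $\E[Y\wedge1;\,|T^1+T^2-2Nm|\le K\sqrt N]\to0$ for every $K$.
So $Y\to0$ in probability.

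On the other hand, consider the chord over $[N-1,N+1]$. By Donsker's theorem, $D_{[0,2N]}X\ge2$ on $[N,N+\frac12]$ with probability at least some $c>0$.
For small $\rho$, separate the chords with $b\le\sqrt\rho$ from those with $b>\sqrt\rho$ in \eqref{eq:chord}.
This shows that on $[N,N+\rho]$ the gap $D_{[N,2N]}X$ is at most $C\sqrt\rho\,\Theta(N)$ plus the oscillation of $S$ on $[N,N+2\sqrt\rho]$.
Here $S(s)=X(s)+s^2/2$, and $\Theta$ is computed from $S$.
By Kolmogorov's inequality,
\begin{equation}\label{eq:kolm}
\p(\Theta(N)>K)\le\sum_r\frac C{K^2r}\le\frac C{K^2},\qquad K\ge1 .
\end{equation}
So for a small fixed $\rho$ and large $n$, we have $D_{[N,2N]}X\le1$ on $[N,N+\rho]$ with probability at least $1-c/2$.
Then $\p(Y\ge\rho)\ge c/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
By \eqref{eq:Sy} and \eqref{eq:FN}, for $x\ge c_0$,
\[
\p(\Omega_r>x)\le Cr\varrho N^{2-q}x^{-q}\1\{x\le Cy\}+C(r/x^2)^k .
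\]
For $p\ge1$ we have $2p+\frac12>q_p\ge q$.
Integrating the tail bound from $c_0r^2$, with $k$ fixed and large, gives \eqref{eq:trunc}.
For $r\ge2$, Lemma~\ref{lem:local} gives $r\Gamma_r^2\le C\Omega_r^{2p+1/2}\1\{\Omega_r>c_0r^2\}$.
Since $r$ is dyadic, it follows that, for $r_0\ge1$,
\begin{equation}\label{eq:tailsum}
\sum_{r>r_0}\sqrt r\,\sup_s\|\Gamma_r(s)\|_2\le C\sqrt R+Cr_0^{-2}.
\end{equation}
Also $\|\Gamma_1\|_2^2\le C(1+R)$. The variance bound now follows from \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
Substitute $s=Nt+|z|^{1/2}x$, subtract $X(Nt)+f'(Nt)(s-Nt)$, and divide by $|z|$.
This turns $X$ and $X+z\1_{[Nt,N]}$ into functions $X_0$ and $X_1=X_0\pm\1_{[0,\infty)}$.
Let $\kappa=|\lambda'(t)|/2$.
By \eqref{eq:growth}, $X_0(x)+\kappa x^2\to0$ uniformly on compact sets, and $X_0(x)\le C-cx^2$ everywhere.
We may pass to upper semicontinuous versions, which does not change the integrals.

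Fix $b$ with $b^2\ge8\kappa$ for all $t$, and $b>0$.
For large $|z|$, all maximizers of $X_0(x)+bx$ and of $X_1(x)+bx$ lie near $b/(2\kappa)$.
As $X_1-X_0$ is constant there, the two functions have a common maximizer $x_+$, and each of $X_0,X_1$ touches its LCM at $x_+$.
There is likewise a common contact point $x_-$ near $-b/(2\kappa)$.
An LCM can be computed separately on the two sides of a contact point.
So the gaps of $X_0$ and $X_1$ coincide outside $[x_-,x_+]$.

On $[x_-,x_+]$ the gap of $X_0$ tends to zero uniformly, and that of $X_1$ approaches the gap of $-\kappa x^2\pm\1_{[0,\infty)}(x)$.
The latter equals $(1-\sqrt\kappa|x|)^2$ on an interval of length $\kappa^{-1/2}$ adjacent to the origin, and vanishes elsewhere.
Its $p$th power has integral $\kappa^{-1/2}/(2p+1)$.
Since $w(s/N)=w(t)+o(1)$ on this range, undoing the scaling gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
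Let $J=N^{1/(2p+1)}$. Then $NJ=n^{1/q_p}$ and $J^{p+1/2}=\sqrt N$.

\emph{Sufficiency in (i).}
Under \eqref{eq:tail} we have $\p(T_n\ne T^{[J]})\to0$.
Lemma~\ref{lem:trunc} applies with $y=J$, $q=q_p$ and $R=\varrho=\varrho_n\to0$.
Let $T^W=T(f+W)$. By Theorem~\ref{thm:BE} with $\delta_n=0$, and by Lemmas~\ref{lem:freeze}(i) and~\ref{lem:moments}(i), the variable $(T^W-\E T^W)/\sqrt N$ converges in distribution to $N(0,\sigma^2)$.

By Donsker's theorem for triangular arrays, we can couple the increments of $S^{[J]}$ with those of $W$, independently on each unit interval, so that the maximal discrepancy on an interval tends to zero in probability, uniformly over the intervals.
For fixed $r$, \eqref{eq:trunc} shows that $\Omega_r^{2p}$ is uniformly integrable.
With \eqref{eq:Gammadiff}, this gives $\sup_s\|\Gamma_r(s)-\Gamma^W_r(s)\|_2\to0$.
Large $r$ are controlled by \eqref{eq:tailsum} and \eqref{eq:decay}. By \eqref{eq:var},
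\[
N^{-1/2}\sd\big(T^{[J]}-T^W\big)\le C\sum_r\sqrt r\,\sup_s\|\Gamma_r(s)-\Gamma_r^W(s)\|_2\to0 .
\]
So \eqref{eq:clt} holds with $m_n=\E T^{[J]}/N$.

\emph{Necessity in (i).}
Suppose that \eqref{eq:clt} holds and \eqref{eq:tail} fails.
Let $\pi=\p(|\eps_1|>NJ)$, and pass to a subsequence along which $n\pi\ge c>0$.
Choose a compact interval $I_0\subset(0,1)$ on which $\gamma\ge2c_1>0$.
Fix $k$, and take $k$ subintervals of $I_0$ whose lengths and mutual distances are at least $|I_0|/(2k)$.
In each of them choose a design point $i/n$ uniformly at random, and replace $\eps_i$ by an independent draw from the law of $\eps_1$ given $|\eps_1|>NJ$.
Let $T_n'$ be the resulting statistic.

We have $\p(|\eps_1|>N^2/2)/\pi\to0$, because the variance is finite.
So, with probability tending to one, each replacement adds to $X$ a jump $z$ with $J-1\le|z|\le N$.
As in \eqref{eq:kolm}, condition \eqref{eq:growth} holds at the chosen points with a constant that is bounded in probability.
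It continues to hold after other jumps have been inserted, since these have size at most $N$ and lie at a distance of order $N$.
Applying Lemma~\ref{lem:jump} $k$ times, we find that $T_n'\ge T_n+c_1k\sqrt N$ with probability tending to one. Hence
\[
\liminf\p\big(T_n'>Nm_n+c_1k\sqrt N\big)\ge1/2 .
\]

The law of the modified errors has density $\prod_{l=1}^k\nu_l/(n_l\pi)$ with respect to the original law.
Here $n_l$ is the number of design points in the $l$th subinterval, and $\nu_l$ is the number of those with $|\eps_i|>NJ$.
The second moment of this density is at most $\prod_l(1+1/(n_l\pi))\le(Ck)^k$.
The Cauchy--Schwarz inequality and \eqref{eq:clt} now give
\[
1/4\le(Ck)^k\big(1-\Phi(c_1k/\sigma)\big),
\]
which is false for large $k$.

\emph{Proof of (ii).}
Necessity for $p>2$ is contained in (i).
In both cases the stated condition implies \eqref{eq:tail} and $\E|\eps_1|^{5/2}<\infty$, because $q_p$ is increasing and $q_2=5/2$.
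It remains to show that $\E T^{[J]}=Nm+o(\sqrt N)$.

For $y=1/2$, the sum in \eqref{eq:Sy} is $V(s_n^2s)$, with $V$ and $s_n^2$ as in the proof of Corollary~\ref{cor:models}(iii).
By dominated convergence, $1-s_n^2=o(N^{-1/2})$ and
\[
\ell\le CN^{-1}\E\big[|\eps_1|^3;|\eps_1|\le N/2\big]=o(N^{-1/2}).
\]
The remainder in \eqref{eq:Sy} changes the statistic by at most $C\overline\Theta$.
Lemmas~\ref{lem:freeze}(i) and~\ref{lem:moments}(i), applied with $L(t)=s_n^2t$, therefore give $\E T^{[1/2]}=Nm+o(\sqrt N)$.

We now compare the two truncation levels at a fixed point $s$.
For $r>N^{1/3}$ we have $r^2>CJ$, so Lemma~\ref{lem:trunc} gives $\|\Gamma_r\|_2\le Cr^{-5/2}$ at both levels.
These $r$ contribute $O(N^{-5/6})$ in total.

Call $i$ large if $N/2<|\eps_i|\le NJ$, and let $\nu$ be the number of large $i$ with $|i/N^2-s|\le N^{1/3}$.
This is a binomial variable with bounded mean.
Let $\Omega_r$ refer to $S^{[1/2]}$.
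For $r\le N^{1/3}$, restoring the large errors adds to $\Omega_r$ at most $\nu$ times the greatest $|\eps_i|/N$ among the large indices in the window.
Since $g_r(x+x')\le g_r(2x)+g_r(2x')$, Lemma~\ref{lem:local} gives
\[
\big|\Gamma_r^{[J]}-\Gamma_r^{[1/2]}\big|\le\sum_{i:\,|i/N^2-s|\le r}\1\{i\text{ large}\}\big\{g_r(2\Omega_r)+g_r(2\nu|\eps_i|/N)\big\}.
\]
Given a large $\eps_i$, the variables $\nu$ and $\Omega_r$ exceed unconditional copies of themselves by at most one.
We have $\sum_rr\E g_r(2\Omega_r+2)\le C$ by \eqref{eq:ros}, and $\sum_rrg_r(x)\le Cx^{p+1/2}$ for $x\ge1$.
Summing over $r$ and integrating over $s$, we get
\[
N^{-1/2}\E\big|T^{[J]}-T^{[1/2]}\big|\le CN^{2-p}\,\E\big[|\eps_1|^{p+1/2};\,N/2<|\eps_1|\le NJ\big]+o(1).
\]
For $p\le2$, the first term on the right is at most $C\E[|\eps_1|^{5/2};|\eps_1|>N/2]$, which tends to zero.
For $p>2$ we have $p+\frac12>q_p$, so by \eqref{eq:tail} that term is $o\big(N^{2-p}(NJ)^{p+1/2-q_p}\big)=o(1)$.
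\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Now let $J=n^{1/q}/N$. Since $2<q<q_p$, we have $J=o(N)$ and $N=o(J^{2p+1})$.
For fixed $\delta>0$, Lemma~\ref{lem:trunc} gives
\begin{equation}\label{eq:smalljumps}
\limsup_nJ^{-2p-1}\,\mathrm{Var}\big(T^{[\delta J]}\big)\le C\delta^{2p+1-q}.
\end{equation}

The points $(i/n,|\eps_i|/n^{1/q})$ that lie in $[0,1]\times(\delta,\infty)$ converge in distribution to the points $(t_j,x_j)$ in that set of a Poisson process with intensity $K_0qx^{-q-1}\,\dd t\,\dd x$.
Their number is tight. With probability arbitrarily close to one, their locations stay away from each other and from $0$ and $1$.
Given these locations, the other errors are i.i.d.\ with bounded variance and mean $o(1/N)$.
So the truncated process satisfies \eqref{eq:growth} at these locations, with a constant that is bounded in probability.
We restore the removed errors one at a time, as in the proof of necessity. Lemma~\ref{lem:jump} yields
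\[
J^{-p-1/2}\big(T_n-T^{[\delta J]}\big)\xrightarrow{d}\sum_{x_j>\delta}\gamma(t_j)x_j^{p+1/2}.
\]

The nonzero points $\gamma(t_j)x_j^{p+1/2}$ form a Poisson process whose intensity is the L\'evy measure in the theorem, and $\alpha<2$.
As $\delta\downarrow0$, the sum on the right, minus a suitable constant $c(\delta)$, therefore converges in distribution to the stated stable law.
The bound in \eqref{eq:smalljumps} tends to zero with $\delta$.
So, if $\delta=\delta(n)$ decreases to zero sufficiently slowly,
\[
J^{-p-1/2}\big(T_n-\E T^{[\delta J]}\big)-c(\delta)
\]
converges to that law. Finally, $NJ^{-p-1/2}=n^{(2p+3)/6-1/\alpha}$.
\end{proof}

\end{document}
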